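\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\GM}{\mathscr{G}_M}
\newcommand{\GY}{\mathscr{G}_Y}

\title{A Short Proof of Identification in Mediation Analysis\\ with Multiple Treatments and Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mediation analysis separates the part of a treatment effect that passes through a mediator from the part that does not. Li, Liu, Geng and Murray gave an identification theorem for this problem when the mediator and the outcome share a latent cause. We prove the theorem from one conditional expectation identity, with no basis expansion, projection or matrix inversion. The argument also removes the assumption of finite dimension. The original proof tacitly assumes that the mean of the mediator lies outside the space of direct effects. We state this assumption and show that the theorem is false without it. Two examples illustrate the results.
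\end{abstract}

\section{Introduction}

An experiment can establish that a treatment changes an outcome while leaving the mechanism unknown. Mediation analysis addresses the mechanism by splitting the total effect into direct and indirect parts \citep{baron,robinsgreenland,pearl}. These parts are usually identified by assuming that no unmeasured variable affects both the mediator and the outcome \citep{imai}. Randomizing the treatment does not guarantee this.

One line of work permits such a variable and restricts the form of the direct effect instead. \citet{tenhave}, \citet{dunn} and \citet{small} use interactions between the treatment and baseline covariates as instruments for the mediator, and \citet{zheng} allow multilevel treatments and several mediators. \citet{li} consider several treatments. Their Theorem~1 asserts identification when the direct effect belongs to a proper subspace of a finite-dimensional space containing the mean of the mediator. Their proof chooses a basis adapted to the two spaces, expands both functions, identifies the coefficients of a reduced-form regression, and solves for the structural coefficients.

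The closest later arguments concern regression with invalid instruments. In the present terminology, \citet[Section~2]{guo} project the mean of the mediator off the space of direct effects and use the residual as an instrument. \citet[Section~2]{gao} take the direct effect to be affine, add the mean of the mediator to the regressors, and invert the second-moment matrix. They also give an equivalent rank argument at finitely many treatment values.

This article shows that none of these constructions is needed. We subtract $b$ times the mediator from the outcome and observe that only one $b$ leaves a conditional mean of the permitted form. The underlying ideas are not ours. Subtracting a trial effect goes back to \citet{anderson} and is the basis of g-estimation \citep{robins}, which \citet{tenhave} applied to mediation. Separating two components because they lie in subspaces meeting only at zero is standard in partially linear instrumental regression \citep{florens}. Our Condition~\ref{cond:out} is the identification condition of \citet{guo}. What we contribute is the reduction of the proof to one step, together with a correction of the statement of \citet{li}.

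\section{Preliminaries}

\subsection{Variables and assumptions}

We observe a vector of treatments $\bZ=(Z_1,\ldots,Z_J)^\top$, each with finitely many levels, a real mediator $M$ and a real outcome $Y$. The causal graph has two latent variables, $C$ and $U$, and the edges
\[
C\to Z_j,\quad Z_j\to M,\quad Z_j\to Y\quad(1\le j\le J),\qquad M\to Y,\quad U\to M,\quad U\to Y .
\]
Since $U$ has no parents and no treatment descends from it, $U$ is independent of $\bZ$.

Let $S=\{\bz:\Pr(\bZ=\bz)>0\}$. Functions of the treatments are regarded as functions on $S$, except in Corollary~\ref{cor:li}, which covers larger domains.

\subsection{Structural equations and identifiability}

The model of \citet{li}, with their superscript $s$ omitted, is
\begin{equation}\label{eq:sem}
\begin{aligned}
M&=g_M(\bZ)+U+\epsilon,\\
Y&=g_Y(\bZ)+\beta M+h(U)+\eta,
\end{aligned}
\end{equation}
where
\[
\E(U)=\E\{h(U)\}=0,\qquad \E(\epsilon\mid\bZ,U)=0,\qquad \E(\eta\mid\bZ,M,U)=0 .
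\]
The unknown functions $g_M$ and $g_Y$ belong to given linear spaces $\GM$ and $\GY$, and $h$ is unknown. Each of $U$, $h(U)$, $\epsilon$ and $\eta$ has mean zero given $\bZ$: the first two by independence, and the last two by iterated expectation. In particular, $g_M(\bz)=\E(M\mid\bZ=\bz)$.

A parameter is \emph{identifiable} at an instance of the model if it has the same value in every instance that gives the same law of $(\bZ,M,Y)$.

\section{Methods}

\subsection{Conditions on the function spaces}

\citet{li} state that $\beta$ and $g_Y$ are identifiable under the following condition.

\begin{condition}\label{cond:li}
$\dim\GM<\infty$ and $\GY\subsetneq\GM$.
\end{condition}

They write $g_M=\sum_{l=1}^L\alpha_l\phi_l$ in a basis of $\GM$ whose first $L_1<L$ members span $\GY$, and their last step recovers $\beta$ from the products $\beta\alpha_l$ with $l>L_1$. This requires one of those $\alpha_l$ to be nonzero, as it is in their illustration with a quadratic $g_M$ and a linear $g_Y$ and in their simulations. Without coordinates, the requirement reads as follows.

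\begin{condition}\label{cond:out}
$g_M\notin\GY$.
\end{condition}

Because $g_M$ is the regression of $M$ on $\bZ$, Condition~\ref{cond:out} is a property of the observed law. We shall see that it suffices without Condition~\ref{cond:li}, whereas Condition~\ref{cond:li} does not suffice without it.

\subsection{Identification of parameters}

\begin{theorem}\label{thm:main}
In model~\eqref{eq:sem} under Condition~\ref{cond:out}, $\beta$ is the only number $b$ for which the function $\bz\mapsto\E(Y-bM\mid\bZ=\bz)$ belongs to $\GY$, and for this $b$ the function is $g_Y$. Hence $\beta$ and $g_Y$ are identifiable.
\end{theorem}

\begin{proof}
The unobserved terms in \eqref{eq:sem} have mean zero given $\bZ$, so
\begin{equation}\label{eq:key}
\E(Y-bM\mid\bZ=\bz)=g_Y(\bz)+(\beta-b)\,g_M(\bz).
\end{equation}
The linear space $\GY$ contains $g_Y$ but not $g_M$, so the right side belongs to $\GY$ exactly when $b=\beta$, and it then equals $g_Y$.
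\end{proof}

This is the entire proof. For comparison with \citet{li}, we restate the result in their notation.

\begin{corollary}\label{cor:li}
Assume Condition~\ref{cond:li} for functions on any domain containing $S$, and let the basis $\phi_1,\ldots,\phi_L$ above be linearly independent on $S$. Then $\beta$ is identifiable, and so is $g_Y$ on the whole domain, unless $\alpha_{L_1+1}=\cdots=\alpha_L=0$. In particular, both are identifiable for Lebesgue-almost every $(\alpha_1,\ldots,\alpha_L)$.
\end{corollary}

\begin{proof}
Members of $\GM$ are determined by their restrictions to $S$. For these restrictions, Condition~\ref{cond:out} says that $\alpha_l\ne0$ for some $l>L_1$. Apply Theorem~\ref{thm:main}.
\end{proof}

Linear independence on $S$ is what the original proof uses when it reads coefficients off a regression function. It is automatic if the domain is the set of treatment combinations and each combination has positive probability. Values of $g_Y$ outside $S$ need some such assumption: if $Z_1=Z_2$ almost surely, adding $z_1-z_2$ to $g_Y$ does not change the data.

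The proof of Theorem~\ref{thm:main} uses only first moments and the linearity of $\GY$. It therefore holds verbatim for arbitrary $\bZ$ and for spaces of any dimension, once functions that agree almost surely are identified. This includes cases that the projection argument cannot reach. Let $\bZ$ be uniform on $[0,1]^2$, let $\GY$ consist of all polynomials, and let $g_M(\bz)=e^{z_1}$. Then the theorem applies, although no nonzero square-integrable function of $\bZ$ is orthogonal to $\GY$.

The same proof also covers a vector of mediators. The last term of \eqref{eq:key} becomes $(\beta-b)^\top g_M(\bz)$, and Condition~\ref{cond:out} becomes $a^\top g_M\notin\GY$ for all $a\ne0$.

\subsection{The excluded case}

If the statement of \citet{li} is read as covering every $g_M\in\GM$, it is false for every pair of spaces satisfying Condition~\ref{cond:li}. The next result, which plays no part in the proof above, gives a counterexample at each $g_M$ that Theorem~\ref{thm:main} leaves out.

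\begin{proposition}\label{prop:sharp}
Fix any law of $\bZ$, any $\beta\in\mathbb{R}$, any $g_Y\in\GY$ and any $g_M\in\GM\cap\GY$. There are instances of model~\eqref{eq:sem}, indexed by $t\in[-1,1]$, that have parameters $(g_M,\;g_Y-tg_M,\;\beta+t)$ and all give the same law of $(\bZ,M,Y)$.
\end{proposition}

\begin{proof}
Let $U\sim N(0,1)$, $\epsilon\sim N(0,1)$ and $\eta\sim N(0,3-2t^2)$ be independent of one another and of $(C,\bZ)$, and put $h(u)=-2tu$. As $g_Y-tg_M\in\GY$, all assumptions of the model hold. Its equations give
\[
M=g_M(\bZ)+U+\epsilon,\qquad Y=g_Y(\bZ)+\beta M+\{t(\epsilon-U)+\eta\}.
\]
The variables $U+\epsilon$ and $t(\epsilon-U)+\eta$ are jointly normal with means $0$, variances $2$ and $3$, and covariance $0$. The pair is independent of $\bZ$, so the law of $(\bZ,M,Y)$ does not depend on $t$.
\end{proof}

Thus Condition~\ref{cond:out} is the weakest condition on $(g_M,g_Y,\beta)$ and the law of $\bZ$ that ensures identification for all admissible $h$ and error laws. Particular error laws can still identify $\beta$ when it fails, for instance when the variance of the mediator depends on the treatment \citep{fulcher,sun}.

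\section{Examples}

\paragraph{Example 1.} Consider the simulation designs of \citet{li}, with $\bZ$ uniform on $\{1,2,3\}^3$ and
\[
g_M(\bz)=z_1+z_2+z_3+z_1z_2+z_1z_3+z_2z_3 .
\]
In both designs $g_Y$ lies in $\GY=\operatorname{span}\{z_1,z_2,z_3,z_1z_2,z_1z_3\}$. The contrast
\[
\Delta f=f(1,2,2)-f(1,2,1)-f(1,1,2)+f(1,1,1)
\]
vanishes on $\GY$, while $\Delta g_M=1$, so Condition~\ref{cond:out} holds. Applying $\Delta$ to \eqref{eq:key} with $b=0$ gives $\beta=\Delta\mu$, where $\mu(\bz)=\E(Y\mid\bZ=\bz)$. Four cell means of the outcome therefore determine $\beta$.

\paragraph{Example 2.} Let $\bZ$ be uniform on $\{1,2\}^2$, and take
\[
\GY=\operatorname{span}\{1,z_1,z_2\},\qquad \GM=\operatorname{span}\{1,z_1,z_2,z_1z_2\},
\]
so that Condition~\ref{cond:li} holds. Apply Proposition~\ref{prop:sharp} with $\beta=0$ and $g_M(\bz)=g_Y(\bz)=z_1+z_2$. At $t=0$ the effect of each treatment is entirely direct, and at $t=1$ it passes entirely through the mediator. The observed laws are identical.

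\section{Conclusion}

The identification theorem of \citet{li} follows from the identity~\eqref{eq:key}: any wrong value of the mediator coefficient leaves a nonzero multiple of $g_M$, which the space of direct effects cannot absorb. The argument requires neither finite dimension nor the construction of an instrument. It does require $g_M\notin\GY$, which the original proof also uses and which cannot be dropped.

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{anderson}
Anderson, T. W., and Rubin, H. 1949. Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20:46--63.

\bibitem[Baron and Kenny(1986)]{baron}
Baron, R. M., and Kenny, D. A. 1986. The moderator--mediator variable distinction in social psychological research: Conceptual, strategic, and statistical considerations. \emph{Journal of Personality and Social Psychology} 51:1173--1182.

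\bibitem[Dunn and Bentall(2007)]{dunn}
Dunn, G., and Bentall, R. 2007. Modelling treatment-effect heterogeneity in randomized controlled trials of complex interventions (psychological treatments). \emph{Statistics in Medicine} 26:4719--4745.

\bibitem[Florens et al.(2012)]{florens}
Florens, J.-P.; Johannes, J.; and Van Bellegem, S. 2012. Instrumental regression in partially linear models. \emph{The Econometrics Journal} 15:304--324.

\bibitem[Fulcher et al.(2019)]{fulcher}
Fulcher, I. R.; Shi, X.; and Tchetgen Tchetgen, E. J. 2019. Estimation of natural indirect effects robust to unmeasured confounding and mediator measurement error. \emph{Epidemiology} 30:825--834.

\bibitem[Gao and Wang(2023)]{gao}
Gao, W. Y., and Wang, R. 2023. IV regressions without exclusion restrictions. arXiv:2304.00626.

\bibitem[Guo et al.(2022)]{guo}
Guo, Z.; Zheng, M.; and B\"uhlmann, P. 2022. Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

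\bibitem[Imai et al.(2010)]{imai}
Imai, K.; Keele, L.; and Yamamoto, T. 2010. Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statistical Science} 25:51--71.

\bibitem[Li et al.(2020)]{li}
Li, W.; Liu, C.; Geng, Z.; and Murray, J. 2020. Causal mediation analysis with multiple treatments and latent confounders. arXiv:2001.04040.

\bibitem[Pearl(2001)]{pearl}
Pearl, J. 2001. Direct and indirect effects. In \emph{Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence}, 411--420.

\bibitem[Robins(1994)]{robins}
Robins, J. M. 1994. Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Communications in Statistics: Theory and Methods} 23:2379--2412.

\bibitem[Robins and Greenland(1992)]{robinsgreenland}
Robins, J. M., and Greenland, S. 1992. Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3:143--155.

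\bibitem[Small(2012)]{small}
Small, D. S. 2012. Mediation analysis without sequential ignorability: Using baseline covariates interacted with random assignment as instrumental variables. \emph{Journal of Statistical Research} 46:91--103.

\bibitem[Sun and Ye(2020)]{sun}
Sun, B., and Ye, T. 2020. Semiparametric causal mediation analysis with unmeasured mediator-outcome confounding. arXiv:2012.06762.

\bibitem[Ten Have et al.(2007)]{tenhave}
Ten Have, T. R.; Joffe, M. M.; Lynch, K. G.; Brown, G. K.; Maisto, S. A.; and Beck, A. T. 2007. Causal mediation analyses with rank preserving models. \emph{Biometrics} 63:926--934.

\bibitem[Zheng and Zhou(2015)]{zheng}
Zheng, C., and Zhou, X.-H. 2015. Causal mediation analysis in the multilevel intervention and multicomponent mediator case. \emph{Journal of the Royal Statistical Society, Series B} 77:581--615.

\end{thebibliography}

\end{document}
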